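\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\nn{\mathbb{N}}
\def\cA{\mathcal{A}}
\def\cQ{\mathcal{Q}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}

\begin{document}

\title{Instability of the Parsed Shannon--McMillan--Breiman Theorem\\
under Sparse Corruption: A Sharp Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grondin proved that cutting a stationary finite--alphabet sample of length $N$
into $o(N)$ blocks almost surely changes its total information content by $o(N)$.
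We show that this can fail once a zero--density set of symbols is altered,
although the Shannon--McMillan--Breiman theorem still holds, and we determine the
worst case exactly. Let $c$ and $d$ be nondecreasing and sublinear. Allow at most
$c(N)$ blocks and at most $d(N)$ substitutions among the first $N$ symbols, and
evaluate each block under its own marginal law in the altered process. The largest
possible almost sure upper limit of the excess information per symbol is
\[
\inf\Big\{\kappa>0:\ \sum_{N}\frac1N\Big(\frac{d(N)}N\Big)^{s}
e^{-\kappa N/c(N)}<\infty\ \text{ for some }s>0\Big\}.
\]
It is attained by a mixing binary source, a causal corruption and a deterministic
parsing. In particular, stability holds if $c(N)=o(N/\log\log N)$, or if
$d(N)=O(N/(\log N)^\gamma)$ for some $\gamma>0$. It can fail when $c(N)$ has order
$N/\log\log N$ and $d(N)=N/(\log N)^{o(1)}$. Convergence in $\L^1$ holds for all
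such budgets $c,d$.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix a finite alphabet $\cA$, put $\Omega=\cA^{\nn}$, and write $T$ for the left
shift. For a probability measure $\nu$ on $\Omega$ and a finite interval
$I\subset\nn$, let $\nu_I$ be the marginal of $\nu$ on $\cA^I$. The letter $\mu$
always denotes a shift--invariant probability measure. By the
Shannon--McMillan--Breiman (SMB) theorem \cite{Bre57,Shi96},
$-N^{-1}\log\mu([x_1^N])$ converges $\mu$--a.s.\ to an invariant function $h_\mu$.
In the ergodic case the limit is the entropy rate $h(\mu)$.

\medskip

A \emph{parsing} of $[1,N]$ is a partition $\pi$ into intervals, called blocks.
Its information content under $\nu$ is
\[
S^\nu_\pi(y):=\sum_{I\in\pi}-\log\nu_I(y_I).
\]
A \emph{budget} is a nondecreasing function $c:\nn\to\nn=\{1,2,\dots\}$ with
$c(N)=o(N)$. We write $\Pi_N(c)$ for the set of parsings of $[1,N]$ with at most
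$c(N)$ blocks. Grondin \cite[Theorem~1.1]{Gro26} proved that the SMB theorem
holds along every data--dependent parsing with $o(N)$ blocks. Applied to the
maximizing and minimizing parsings, his theorem says that for every budget $c$,
\begin{equation}\label{eq:grondin}
\max_{\pi\in\Pi_N(c)}\Big|\frac1N S^\mu_\pi-h_\mu\Big|\longrightarrow0,
\qquad\mu\text{-a.s.\ and in }\L^1(\mu).
\end{equation}
Thus the law of the sample is, up to a factor $e^{o(N)}$, the product of its block
marginals. He also showed that linearly many blocks are too many, and that the
result tolerates subextensive changes to the endpoints of the blocks, under a
condition on overlaps.

\medskip

We ask how far the hypothesis of shift--invariance can be relaxed, by making
subextensive changes to the symbols. Given a budget $d$, a
\emph{$d$--corruption} of $\mu$ is a pair $(X,Y)$ of $\Omega$--valued random
variables such that $X$ has law $\mu$ and, almost surely,
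\begin{equation}\label{eq:budget}
\#\{n\le N:X_n\ne Y_n\}\le d(N)\qquad\text{for all }N.
\end{equation}
The joint law is otherwise arbitrary, and $\P$ denotes the law of $Y$. The process
$Y$ has the same word frequencies as $X$, and it satisfies the SMB theorem with
the same limit. One might therefore expect \eqref{eq:grondin} to hold for
$S^\P_\pi(Y)$.

The obstruction is the following. There are about $\log N$ dyadic scales below
$N$, so events of probability about $1/\log N$ can occur at infinitely many
scales. If such an event is visible in every block, the joint law pays
$\log\log N$ for it once, whereas the product of the marginals pays once per
block. This suggests a threshold at $N/\log\log N$ blocks.

It is less clear how many substitutions are needed to make an event visible in
that many blocks. One per block is enough, but far fewer can suffice. In our
example the stationary source writes the signal itself, as random points on the
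graph of a polynomial, and the corruption only removes false alarms. The failure
is then caused by blocks in which no symbol was altered. This mechanism needs
$N/(\log N)^{o(1)}$ substitutions, and we prove that no mechanism can work with
$N/(\log N)^\gamma$.

\medskip

The closest earlier work is \cite{Gro26}, and \eqref{eq:grondin} is an input to our
upper bound. A related question for cross entropies of invariant measures was
raised in \cite[Section~5]{BGPR}, and parsings are used in \cite{Tal25} to prove
the SMB theorem. Gray and Kieffer \cite{GK80} extended the unparsed theorem to
asymptotically mean stationary sources. V'yugin \cite{Vyu14} proved a different
kind of instability, in which the measure remains stationary and the individual
sequence is slightly nonrandom. We know of no earlier treatment of
\eqref{eq:grondin} without stationarity. Our tools include the likelihood
inequalities of Barron \cite{Bar85,AC88} and Ville \cite{Vil39}. Graphs of
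polynomials are a classical family of sets with small intersections
\cite{RS60,NW94}, and constructions by markers on widely separated scales are
standard in ergodic theory.

\medskip

\noindent\textbf{Main results.}
For budgets $c,d$, define, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:Lambda}
\Lambda(c,d):=\inf\Big\{\kappa>0:\ \sum_{N\ge1}\frac1N\Big(\frac{d(N)}N\Big)^{s}
e^{-\kappa N/c(N)}<\infty\ \text{ for some }s>0\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $c,d$ be budgets and let $(X,Y)$ be a $d$--corruption of a shift--invariant
measure $\mu$. Then:
\begin{enumerate}
\item[(i)] $\max_{\pi\in\Pi_N(c)}|N^{-1}S^\P_\pi(Y)-h_\mu(X)|\to0$ in $\L^1$.
\item[(ii)] Almost surely,
\[
h_\mu(X)\le\liminf_{N\to\infty}\min_{\pi\in\Pi_N(c)}\frac{S^\P_\pi(Y)}N
\le\limsup_{N\to\infty}\max_{\pi\in\Pi_N(c)}\frac{S^\P_\pi(Y)}N
\le h_\mu(X)+\Lambda(c,d).
\]
\end{enumerate}
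\end{theorem}

The term $\Lambda(c,d)$ cannot be reduced for any pair of budgets.

\begin{theorem}\label{thm:lower}
For all budgets $c,d$ there exist a mixing shift--invariant measure $\mu$ on
$\{0,1\}^\nn$, a $d$--corruption $(X,Y)$ of $\mu$ in which each $Y_n$ is a function
of $X_1^n$, and deterministic parsings $\pi_N\in\Pi_N(c)$ such that, almost surely,
\[
\liminf_{N\to\infty}\frac{S^\P_{\pi_N}(Y)}N=h(\mu),\qquad
\limsup_{N\to\infty}\frac{S^\P_{\pi_N}(Y)}N=h(\mu)+\Lambda(c,d).
\]
\end{theorem}

Since $\Lambda(1,d)=0$, Theorem~\ref{thm:upper} contains the SMB theorem for $Y$.
The two theorems therefore give a criterion for factorization.

\begin{corollary}[Approximate factorization]\label{cor:factor}
Let $c,d$ be budgets. Then $\Lambda(c,d)=0$ if and only if every $d$--corruption
of every shift--invariant measure on a finite alphabet satisfies, almost surely and
uniformly in $\pi\in\Pi_N(c)$,
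\[
\P([Y_1^N])=\Big(\prod_{I\in\pi}\P_I(Y_I)\Big)e^{o(N)}.
\]
\end{corollary}

\begin{remark}[The two thresholds]\label{rem:thresholds}
The series in \eqref{eq:Lambda} gives the following values.
\begin{itemize}
\item If $c(N)=o(N/\log\log N)$, then $\Lambda(c,d)=0$ for every budget $d$.
\item If $d(N)=O(N/(\log N)^\gamma)$ with $\gamma>0$, then $\Lambda(c,d)=0$ for
every budget $c$. Take $s=2/\gamma$.
\item If $c(N)\log\log N/N\to\alpha\in(0,\infty]$ and $d(N)=N/(\log N)^{o(1)}$, then
$\Lambda(c,d)=\alpha$. Indeed, the general term is
$N^{-1}(\log N)^{-\kappa/\alpha+o(1)}$.
\end{itemize}
The last case includes $d(N)\sim N\exp(-\sqrt{\log\log N})$, for which the number
of substitutions is negligible compared with the number of blocks allowed.
\end{remark}

\begin{remark}
We evaluate each block under the marginal of $\P$ at its own position, so the
question is whether a law is close to the product of its marginals. If blocks were
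evaluated under $\mu$, or under the marginal of $\P$ at the origin, a single
substitution could make the sum infinite.
\end{remark}

\subsection{Preview}

Section~\ref{sec:main} proves Theorem~\ref{thm:upper} and then, in
Section~\ref{sec:necessity}, constructs the example of Theorem~\ref{thm:lower}.
Section~\ref{sec:ext} shows that every source attains the worst case when
$d\ge3c$, and extends the upper bound to asymptotically mean stationary sources.
The appendix proves the two classical inequalities that we use.

\section{Notation and Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}
\label{sec:main}

\subsection{Notation}

Logarithms are natural, intervals are intervals of integers, and $\Pr$ and $\E$
refer to the space carrying $(X,Y)$. We put
\[
\delta_N:=d(N)/N\longrightarrow0.
\]
In almost sure statements, a term $o(N)$ may depend on the sample, but it is
always uniform in $\pi\in\Pi_N(c)$. Let $V_N$ be the cardinality of a Hamming ball
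of radius $d(N)$ in $\cA^N$. The bound $\sum_{i\le k}\binom Ni\le(eN/k)^k$ for
$1\le k\le N$ gives
\begin{equation}\label{eq:count}
\log|\Pi_N(c)|=o(N),\qquad\log V_N=o(N).
\end{equation}

\subsection{Two Likelihood Inequalities}

Part (i) below is Barron's inequality and part (ii) is Ville's. Proofs are given in
Appendix~\ref{app}.

\begin{lemma}\label{lem:standard}
Let $Z$ be an $\Omega$--valued random variable with arbitrary law $\nu$.
\begin{enumerate}
\item[(i)] If $\cQ_N$ is a deterministic family of probability measures on $\cA^N$
with $\log|\cQ_N|=o(N)$, then almost surely
\[
\min_{Q\in\cQ_N}-\log Q(Z_1^N)\ge-\log\nu([Z_1^N])-o(N).
\]
\item[(ii)] For every probability measure $M$ on $\Omega$, every $a\in\nn$ and
every $\lambda\ge0$,
\[
\Pr\Big(\sup_{I:\,\min I=a}\frac{M_I(Z_I)}{\nu_I(Z_I)}>e^\lambda\Big)\le e^{-\lambda}.
\]
\end{enumerate}
\end{lemma}

We apply (ii) to a smoothed version of $\mu$. Fix $\eta\in(0,\frac12)$. Let $M$ be
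the law obtained from $\mu$ by replacing each symbol, independently with
probability $\eta$, by a uniform one. Set
\begin{equation}\label{eq:g}
g_a:=\log^+\sup_{I:\,\min I=a}\frac{M_I(Y_I)}{\P_I(Y_I)},
\qquad\text{so that}\qquad\Pr(g_a>\lambda)\le e^{-\lambda}\quad(\lambda\ge0).
\end{equation}
If $X$ and $Y$ differ at $D_I$ sites of $I$, then
$M_I(Y_I)\ge\mu_I(X_I)(1-\eta)^{|I|}(\eta/|\cA|)^{D_I}$. Hence
\begin{equation}\label{eq:block}
-\log\P_I(Y_I)\le-\log\mu_I(X_I)+2\eta|I|+D_I\log\frac{|\cA|}\eta+g_{\min I}.
\end{equation}

\subsection{Three Auxiliary Lemmas}

The first lemma says that a block falling in a prescribed rare set pays for that
set in addition to the entropy. It is used in the proofs of both theorems.

\begin{lemma}[The cost of rare sets]\label{lem:rare}
Let $(X,Y)$ be a $d$--corruption of $\mu$, and fix a deterministic set
$G_I\subset\cA^I$ for each finite interval $I$. Almost surely, for all
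$\pi\in\Pi_N(c)$,
\begin{equation}\label{eq:rare}
S^\P_\pi(Y)\ge Nh_\mu(X)+\sum_{I\in\pi:\ Y_I\in G_I}\log\frac1{\P_I(G_I)}-o(N).
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi\in\Pi_N(c)$, and let $\sigma\subset\pi$ consist of blocks with
$\P_I(G_I)>0$. Define
\[
Q_{\pi,\sigma}:=\bigotimes_{I\in\sigma}\P_I(\,\cdot\mid G_I)\otimes
\bigotimes_{I\in\pi\setminus\sigma}\P_I,
\qquad
\widetilde Q_{\pi,\sigma}(x):=\frac1{V_N}\sum_yQ_{\pi,\sigma}(y),
\]
where $y$ ranges over the Hamming ball of radius $d(N)$ around $x\in\cA^N$. Both
are probability measures on $\cA^N$, and by \eqref{eq:budget},
\[
Q_{\pi,\sigma}(Y_1^N)\le V_N\,\widetilde Q_{\pi,\sigma}(X_1^N).
\]
There are at most $2^{c(N)}|\Pi_N(c)|=e^{o(N)}$ pairs $(\pi,\sigma)$. Apply
Lemma~\ref{lem:standard}(i) to $X$ and the measures $\widetilde Q_{\pi,\sigma}$.
With \eqref{eq:count} and the SMB theorem for $\mu$, this gives
\[
-\log Q_{\pi,\sigma}(Y_1^N)\ge Nh_\mu(X)-o(N)
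\]
uniformly in $(\pi,\sigma)$. Almost surely $\P_I(Y_I)>0$ for every $I$, so we may
take $\sigma=\{I\in\pi:Y_I\in G_I\}$. For this choice,
\[
S^\P_\pi(Y)=-\log Q_{\pi,\sigma}(Y_1^N)+\sum_{I\in\sigma}\log\frac1{\P_I(G_I)}.
\qedhere
\]
\end{proof}

Call a block $I$ \emph{ordinary} if $X_I=Y_I$ and
$\P_I(X_I)\ge\frac12\mu_I(X_I)$, and \emph{exceptional} otherwise. Let $E(\pi)$ be
the set of left endpoints of the exceptional blocks of $\pi$.

\begin{lemma}[The number of exceptional blocks]\label{lem:few}
Almost surely,
\[
\max_{\pi\in\Pi_N(c)}|E(\pi)|\,\log\frac1{\delta_N}=o(N).
\]
\end{lemma}

\begin{proof}
Let $G_I:=\{w\in\cA^I:\P_I(w)<\frac12\mu_I(w)\}$. Then
\begin{equation}\label{eq:tv}
\tfrac12\mu_I(G_I)\le\mu_I(G_I)-\P_I(G_I)\le\Pr(X_I\ne Y_I).
\end{equation}
Apply Lemma~\ref{lem:rare} with these sets to the trivial corruption $(X,X)$, and
compare with \eqref{eq:grondin}. We find that, almost surely,
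\begin{equation}\label{eq:norare}
\max_{\pi\in\Pi_N(c)}\ \sum_{I\in\pi:\ X_I\in G_I}\log\frac1{\mu_I(G_I)}=o(N).
\end{equation}

Put $\epsilon:=\delta_N^{1/3}$, with $N$ so large that $\epsilon<\frac12$. For
$a\le N$, let $e_a$ be the expected number of substitutions in
$[a,a+\lfloor1/\epsilon\rfloor-1]\cap[1,N]$. By \eqref{eq:budget},
\[
\sum_{a\le N}e_a\le d(N)/\epsilon=\epsilon^2N.
\]
Consequently, a parsing of $[1,N]$ has at most $\epsilon N$ blocks of each of the
following three kinds: blocks with $X_I\ne Y_I$, blocks longer than $1/\epsilon$,
and blocks with $e_{\min I}>\epsilon$.

An exceptional block of none of these kinds satisfies $X_I\in G_I$, and
$\mu_I(G_I)\le2\epsilon$ by \eqref{eq:tv}. Hence \eqref{eq:norare} gives
\[
|E(\pi)|\le3\epsilon N+\frac{o(N)}{\log(1/(2\epsilon))}.
\]
Multiply by $\log(1/\delta_N)=3\log(1/\epsilon)$ and use $\epsilon\to0$.
\end{proof}

\begin{lemma}[Sparse sums without stationarity]\label{lem:sparse}
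Let $\kappa>\Lambda(c,d)$, and let $(g_a)_{a\ge1}$ be any nonnegative random
variables with $\Pr(g_a>\lambda)\le e^{-\lambda}$ for all $\lambda\ge0$. There is a
constant $C$ such that, almost surely, for all large $N$ and all nonempty
$E\subset[1,N]$,
\[
\sum_{a\in E}g_a\le|E|\Big(C\log\frac{2N}{|E|}+C\log\frac1{\delta_N}
+\frac{\kappa N}{c(N)}\Big).
\]
\end{lemma}

\begin{proof}
Choose $\kappa_0\in(0,\kappa)$ and $s>0$ such that $\sum_Nw_N/N<\infty$, where
$w_N:=\delta_N^se^{-\kappa_0N/c(N)}$. Choose $\rho\in(1,2)$ with
$\rho^2\kappa_0\le\kappa$, and put
\[
\widetilde w_N:=\delta_N^se^{-\rho\kappa_0N/c(N)},\qquad
\beta_n:=\max\{\widetilde w_N:2^{n-1}<N\le2^n\}.
\]
Since $c$ and $d$ are nondecreasing, $w_{N'}\ge\rho^{-s}\widetilde w_N$ whenever
$N\le N'\le\rho N$. The sum of $1/N'$ over this range is at least $(\rho-1)/\rho$.
Therefore
\[
\beta_n\le\frac{\rho^{s+1}}{\rho-1}\sum_{2^{n-1}<N'\le2^{n+1}}\frac{w_{N'}}{N'},
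\]
and $\sum_n\beta_n<\infty$.

The tail bound gives $\E e^{g_a/\rho}\le\rho/(\rho-1)$. By Markov's inequality and
the Borel--Cantelli lemma, almost surely
$\sum_{a\le2^n}e^{g_a/\rho}\le2^n/\beta_n$ for all large $n$. Thus
$\sum_{a\le N}e^{g_a/\rho}\le2N/\widetilde w_N$ for all large $N$. Jensen's
inequality now yields
\[
\frac1{|E|}\sum_{a\in E}g_a\le\rho\log\frac{2N}{|E|\widetilde w_N}
=\rho\log\frac{2N}{|E|}+\rho s\log\frac1{\delta_N}+\frac{\rho^2\kappa_0N}{c(N)}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The lower bound in (ii) is Lemma~\ref{lem:rare} with every $G_I$ empty.

For the upper bound, suppose that $\Lambda(c,d)<\kappa<\infty$. An ordinary block
satisfies $-\log\P_I(Y_I)\le-\log\mu_I(X_I)+\log2$. Using \eqref{eq:block} on the
exceptional blocks, we obtain
\[
S^\P_\pi(Y)\le S^\mu_\pi(X)+c(N)\log2+2\eta N+d(N)\log\frac{|\cA|}\eta
+\sum_{a\in E(\pi)}g_a.
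\]
Bound the last sum by Lemma~\ref{lem:sparse}. Since $|E(\pi)|\le c(N)=o(N)$, the
first term there contributes $o(N)$ and the third at most $\kappa N$. The second
contributes $o(N)$ by Lemma~\ref{lem:few}. With \eqref{eq:grondin}, we get
\[
\max_{\pi\in\Pi_N(c)}S^\P_\pi(Y)\le N\big(h_\mu(X)+2\eta+\kappa\big)+o(N)
\qquad\text{a.s.}
\]
Letting $\eta\downarrow0$ and $\kappa\downarrow\Lambda(c,d)$ along sequences
proves (ii).

For (i), use \eqref{eq:block} on every block. For each $\lambda>0$,
\begin{equation}\label{eq:mean}
\E\max_{\pi\in\Pi_N(c)}\sum_{I\in\pi}g_{\min I}
\le\lambda c(N)+\sum_{a\le N}\E(g_a-\lambda)^+\le\lambda c(N)+Ne^{-\lambda}.
\end{equation}
The $\L^1$ part of \eqref{eq:grondin} therefore gives
\[
\limsup_{N\to\infty}\E\Big(\max_{\pi\in\Pi_N(c)}\frac{S^\P_\pi(Y)}N-h_\mu(X)\Big)^+
\le2\eta+e^{-\lambda},
\]
and the right side can be made arbitrarily small. Finally,
$(h_\mu(X)-\min_\pi S^\P_\pi(Y)/N)^+$ tends to zero almost surely by (ii), and it
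is dominated by the integrable variable $h_\mu(X)$.
\end{proof}

\subsection{The Necessity of the Integral Test}\label{sec:necessity}

We now prove Theorem~\ref{thm:lower}. Write $\Lambda=\Lambda(c,d)$. If $\Lambda=0$,
fair coin tossing with $Y=X$ will do, so assume $\Lambda>0$. We first convert the
divergence of the series into a large supply of scales at which both budgets are
ample.

\begin{lemma}[Selection of scales]\label{lem:scales}
Let $0<\kappa<\Lambda$ and $\theta>0$. For infinitely many $\ell\in\nn$ there are
integers $N_1,\dots,N_K$, where $K=\lceil e^{\kappa\ell}\rceil$, such that
\begin{equation}\label{eq:scales}
N_1>e^{\ell^2},\qquad N_{k+1}\ge2N_k,\qquad c(N_k)\ge\frac{N_k}\ell,\qquad
d(N_k)\ge e^{-\theta\ell}N_k.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa_1\in(\kappa,\Lambda)$, and put
\[
\ell(N):=\Big\lceil\max\Big\{\frac N{c(N)},\ \frac1\theta\log\frac1{\delta_N}\Big\}\Big\rceil,
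\qquad H_\ell:=\sum_{N:\ \ell(N)=\ell}\frac1N.
\]
Each $H_\ell$ is a finite sum, because $\ell(N)\to\infty$. For large $N$,
\[
e^{-\kappa_1\ell(N)}\ge e^{-\kappa_1}\,\delta_N^{\kappa_1/\theta}\,e^{-\kappa_1N/c(N)}.
\]
Since $\kappa_1<\Lambda$, it follows that $\sum_\ell H_\ell e^{-\kappa_1\ell}=\infty$.
Hence $H_\ell\ge\ell^{-2}e^{\kappa_1\ell}$ for infinitely many $\ell$.

For such an $\ell$, discard the integers $N\le e^{\ell^2}$, which contribute at
most $1+\ell^2$ to $H_\ell$. Among the remaining integers with $\ell(N)=\ell$,
repeatedly select the smallest one, $N$, and discard $[N,2N-1]$. Each step removes
at most $1$ from $H_\ell$. We thus select at least
$\ell^{-2}e^{\kappa_1\ell}-1-\ell^2$ integers, which exceeds $K$ for large $\ell$.
They satisfy \eqref{eq:scales} by the definition of $\ell(N)$.
\end{proof}

The construction proceeds in stages $j=1,2,\dots$. Fix $\kappa_j\in(0,\Lambda)$
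with $\kappa_j\to\Lambda$, and put $t_0=1$ and $r_0=0$. At stage $j$, apply
Lemma~\ref{lem:scales} with $\kappa=\kappa_j$ and
\[
\theta:=\frac{2^{-j}}{25\,j\,t_{j-1}^2}.
\]
Given $\ell$ and $N_1,\dots,N_K$ from the lemma, set
\begin{gather*}
r=r_j:=\lceil3\theta\ell\rceil,\qquad q:=2^r,\qquad b:=4r+6,\qquad
p:=\lfloor\ell/(2j)\rfloor,\\
n_k:=\lfloor N_k/\ell\rfloor-1,\qquad u_k:=2\ell n_k/q,\qquad t_j:=2N_K.
\end{gather*}
The stage index is omitted when no confusion can arise. We take $\ell$ so large
that
\begin{gather}
r_j>r_{j-1},\qquad b/p\le2^{-j}t_{j-1}^{-2},\qquad
2^{j+1}\le K\le q^\ell,\qquad u_1\ge K,\label{eq:C1}\\
\frac{12}q+\frac{t_{j-1}}{N_1}\le e^{-\theta\ell},\label{eq:C2}\\
(n_k-3u_k)\log\frac K3\ge\Big(1-\frac1j\Big)\kappa_jN_k\qquad(1\le k\le K).
\label{eq:C3}
\end{gather}
This is possible. As $\ell\to\infty$ with $j$ fixed, we have $b/p\to24j\theta$,
$e^{2\theta\ell}\le q\le e^{O(\ell)}$ and $\log K\sim\kappa_j\ell$, while
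$N_1>e^{\ell^2}$. In particular $n_k-3u_k\sim N_k/\ell$ uniformly in $k$. Note that
$t_{j-1}<N_1$ and $t_j\ge K$.

\subsubsection{The Construction of $X$}

Fix a stage $j$ and identify the field $\F_q$ with $\{0,1\}^r$. Choose distinct
polynomials $f_1,\dots,f_K$ over $\F_q$ of degree less than $\ell$. Any two of them
agree at fewer than $\ell$ points. A \emph{marker} is a binary word
\[
m(v,z):=0\,1^{2r+1}\,0\,v\,z\,00,\qquad v,z\in\F_q.
\]
It has length $b-1$, and we call the subword $1^{2r+1}$ its \emph{delimiter}. It
is a \emph{$k$--marker} if $z=f_k(v)$.

Let $*$ be a blank symbol and put $R:=4t_j^2$. A random \emph{segment} is formed as
follows. Choose, independently and uniformly, a \emph{type} $\tau\in[1,K]$,
elements $v_1,\dots,v_R\in\F_q$, and one bit. Concatenate the $R$ \emph{cells}
\[
m\big(v_i,f_\tau(v_i)\big)\,0\,*^{\,p-b},\qquad i=1,\dots,R,
\]
each of length $p$, and append one more blank if the bit is $1$. The markers at the
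beginnings of the cells are called \emph{planted}.

Let $W^{(j)}=(W^{(j)}_n)_{n\in\mathbb Z}$ be the stationary concatenation of
independent segments. Precisely, it is a function of the stationary finite Markov
chain whose state is the data of the current segment together with the position
inside it. This chain is irreducible. It is aperiodic because segments have the
two lengths $Rp$ and $Rp+1$. Hence $W^{(j)}$ is mixing.

The stationary weight of a state is proportional to the probability of its segment
data. So, for the segment covering site $1$, the variables $\tau,v_1,\dots,v_R$ keep
their original joint law and are independent of the position of site $1$ in the
segment. Each position has probability at most $1/(Rp)$, and
$\Pr(W^{(j)}_n\ne*)\le b/p$. We write $\tau_j$ for the type of this segment.

Take the processes $W^{(j)}$ independent. By \eqref{eq:C1} and the Borel--Cantelli
lemma, almost surely only finitely many of them are nonblank at any given site.
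Define
\[
X_n:=W^{(j)}_n\quad\text{for the largest $j$ with }W^{(j)}_n\ne*,
\]
and $X_n:=0$ if there is no such $j$. Countable independent products and factors
of mixing processes are mixing. Thus the law $\mu$ of $(X_n)_{n\ge1}$ is
shift--invariant and mixing.

Let $\Gamma_j$ be the event that $W^{(i)}$ is blank on $[1,t_j]$ for all $i>j$, and
that $[1,t_j]$ is covered by the cells of a single segment of $W^{(j)}$. Then
\begin{equation}\label{eq:Gamma}
\Pr(\Gamma_j^c)\le\sum_{i>j}\frac{t_j\,2^{-i}}{t_{i-1}^2}+\frac{t_j}{Rp}
\le\frac1{t_j}\le\frac1K\le2^{-j}.
\end{equation}
On $\Gamma_j$, the nonblank symbols of $W^{(j)}$ in $[1,t_j]$ appear unchanged in
$X$.

\begin{lemma}\label{lem:recognize}
On $\Gamma_j$, any $2r_j+1$ consecutive ones of $X$ in $[1,t_j]$ form the delimiter
of a planted marker of stage $j$.
\end{lemma}

\begin{proof}
Suppose that two adjacent ones of $X$ come from stages $i$ and $i'$, with
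$i\ge i'$. Markers begin and end with $0$, so the marker of stage $i$ covers both
sites. This forces $i'=i$. Hence every run of ones of $X$ comes from a single
planted marker, whose stage is at most $j$ on $\Gamma_j$. A marker of stage $i<j$
has no run longer than $2r_i+1<2r_j+1$. In a marker of stage $j$, the delimiter is
the only run longer than $2r_j$.
\end{proof}

\subsubsection{The Construction of $Y$}

Fix a stage $j$ and $k\in[1,K]$. The \emph{$k$--windows} are the $n_k$ consecutive
intervals of length $2p$ that follow $N_k$. The last one ends at
\begin{equation}\label{eq:Nprime}
N_k':=N_k+2pn_k<(1+1/j)N_k.
\end{equation}
Thus the windows of stage $j$ lie in $[t_{j-1}+1,t_j]$, and all windows of all
stages are disjoint. On $\Gamma_j$, each window of stage $j$ contains either one or
two complete planted markers of that stage. For a $k$--window $I$, put
\[
G_I:=\{w\in\{0,1\}^I:\ w\text{ contains a $k$--marker as a subword}\}.
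\]
For every other interval, put $G_I:=\emptyset$.

We define $Y$ from left to right. Set $Y_n:=X_n$, unless all of the following hold:
\begin{itemize}
\item $n$ lies in a $k$--window $I$ of some stage;
\item the word $Y_{I\cap[1,n-1]}X_n$ ends with a $k$--marker of that stage;
\item fewer than $2u_k$ substitutions have so far been made in the $k$--windows of
that stage.
\end{itemize}
In that case $X_n=0$, and we set $Y_n:=1$. Clearly $Y_n$ is a function of $X_1^n$.

\begin{lemma}\label{lem:corrupt}
The pair $(X,Y)$ is a $d$--corruption of $\mu$, and $\P_I(G_I)\le3/K$ for every
window $I$ of stage $j$.
\end{lemma}

\begin{proof}
The $k$--windows receive at most $2u_k+1\le3u_k\le6N_k/q$ substitutions. Given $N$,
take the last stage $j$ and index $k$ for which $N_k<N$. (If there is none, no
substitution occurs in $[1,N]$.) By \eqref{eq:scales} and \eqref{eq:C2}, the number
of substitutions in $[1,N]$ is at most
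\[
t_{j-1}+\frac6q\sum_{k'\le k}N_{k'}\le t_{j-1}+\frac{12N_k}q
\le e^{-\theta\ell}N_k\le d(N_k)\le d(N).
\]
This proves \eqref{eq:budget}.

Now fix $j$ and $k$. We claim that on $\Gamma_j$, every substitution in a
$k$--window $I$ is made at the last site of a planted $k$--marker of stage $j$
contained in $I$. Consider a substitution at $n\in I$, and assume the claim for the
earlier ones in $I$. Each of those changed a pattern $000$ into $010$, and so
created only an isolated one. The delimiter of the $k$--marker that ends
$Y_{I\cap[1,n-1]}X_n$ is therefore also a run of ones in $X$. By
Lemma~\ref{lem:recognize}, this $k$--marker occupies the sites of a planted marker
of stage $j$. These sites contain no earlier substitution, because planted markers
of the same stage are disjoint. So the two markers coincide, and the claim follows
by induction.

Let $F_k$ be the number of planted $k$--markers of stage $j$ contained in
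$k$--windows. Condition on the processes $W^{(i)}$ with $i>j$, on the position of
site $1$ in its segment of stage $j$, and on $\tau_j$. These data determine
$\Gamma_j$. Suppose that $\Gamma_j$ holds and $\tau_j\ne k$. The $k$--windows
contain at most $2n_k$ planted markers of stage $j$. Each is a $k$--marker exactly
when $f_{\tau_j}(v_i)=f_k(v_i)$. These events are independent and have probability
at most $\ell/q$. The conditional mean and variance of $F_k$ are thus at most $u_k$,
and Chebyshev's inequality gives
\[
\Pr(F_k\ge2u_k,\ \Gamma_j,\ \tau_j\ne k)\le1/u_k\le1/K.
\]

Finally, suppose that $Y_I\in G_I$ for a $k$--window $I$. At the last site of a
$k$--marker in $Y_I$ we have $Y_n=0$, so no substitution was made there. By the
rule defining $Y$, at least $2u_k$ substitutions had already been made in the
$k$--windows. On $\Gamma_j$, the claim then gives $F_k\ge2u_k$. Consequently
\[
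\P_I(G_I)\le\Pr(\Gamma_j^c)+\Pr(\tau_j=k)+\frac1K\le\frac3K.
\qedhere
\]
\end{proof}

\subsubsection{The Construction of $(\pi_N)$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $N=N_k'$ for some stage $j$ and some $k$, let $\pi_N$ consist of $[1,N_k]$ and
the $k$--windows. It has $n_k+1\le N_k/\ell\le c(N_k)\le c(N)$ blocks. For every
other $N$, let $\pi_N$ have one block. These parsings are deterministic.

By \eqref{eq:Gamma}, almost surely $\Gamma_j$ holds for all large $j$. For such a
$j$, take $k=\tau_j$ and $N=N_k'$. Every $k$--window then contains a $k$--marker in
$X$, and at most $3u_k$ of these windows are altered. So at least $n_k-3u_k$ blocks
of $\pi_N$ satisfy $Y_I\in G_I$. By Lemmas~\ref{lem:rare} and~\ref{lem:corrupt},
followed by \eqref{eq:C3} and \eqref{eq:Nprime},
\[
\frac{S^\P_{\pi_N}(Y)}N\ge h(\mu)+\frac{n_k-3u_k}N\log\frac K3-o(1)
\ge h(\mu)+\frac{j-1}{j+1}\,\kappa_j-o(1).
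\]
Letting $j\to\infty$ shows that the upper limit is at least $h(\mu)+\Lambda$.
Theorem~\ref{thm:upper}(ii) gives the reverse inequality, and shows that the lower
limit is at least $h(\mu)$. The value $h(\mu)$ is approached along the one--block
parsings, by the SMB theorem for $Y$.
\end{proof}

\section{Interpretation and Extensions}\label{sec:ext}

\subsection{The Role of Stationarity}

If $\P$ is shift--invariant, the variables $g_a$ of \eqref{eq:g} form a stationary
integrable sequence. The ergodic theorem then shows that any $o(N)$ of the first
$N$ of them have sum $o(N)$; see \cite[Proposition~3.2]{Gro26}. After a corruption
their tail bounds remain valid, which is enough for convergence in $\L^1$. For
almost sure convergence the ergodic theorem is replaced by
Lemma~\ref{lem:sparse}, and Theorem~\ref{thm:lower} shows that the resulting loss
is real. In particular, almost sure factorization does not follow from the SMB
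theorem together with the convergence of all word frequencies, even when the SMB
limit is the entropy rate of the limiting frequencies.

\subsection{Corruption of a Prescribed Source}

The source in Section~\ref{sec:necessity} was designed to save substitutions. When
a few substitutions per block are available, every source attains the worst case,
including fair coin tossing. Put
\[
\Lambda_0(c):=\inf\Big\{\kappa>0:\ \sum_{N\ge1}\frac1Ne^{-\kappa N/c(N)}<\infty\Big\}.
\]
Always $\Lambda(c,d)\le\Lambda_0(c)$. Equality holds if $d\ge c$, because
$(c(N)/N)^s\ge e^{-\epsilon N/c(N)}$ for all $s,\epsilon>0$ and all large $N$.

\begin{proposition}\label{prop:every}
Let $\mu$ be any shift--invariant measure on a finite alphabet containing
$\{0,1\}$, and let $c,d$ be budgets with $d\ge3c$. There are a $d$--corruption of
$\mu$ and deterministic parsings $\pi_N\in\Pi_N(c)$ such that
\[
\limsup_{N\to\infty}\frac{S^\P_{\pi_N}(Y)}N=h_\mu(X)+\Lambda_0(c)\qquad\text{a.s.}
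\]
\end{proposition}

\begin{proof}
We may assume $\Lambda_0(c)>0$. Use the stage parameters of
Section~\ref{sec:necessity}, with $\ell$ so large that also $t_{j-1}\le N_1/\ell$.
At stage $j$, choose $\tau_j$ uniformly in $[1,K]$, independently of everything
else. For each $k$, overwrite the $n_k$ symbols following $N_k$ with ones if
$\tau_j=k$, and with zeros otherwise. If $N_k$ is the last scale below $N$, there
are at most $t_{j-1}+2N_k/\ell\le3c(N)$ substitutions in $[1,N]$.

For $N=N_k+n_k$, parse $[1,N]$ into $[1,N_k]$ and $n_k$ singletons. For other $N$,
use one block. For each overwritten singleton $I$ take $G_I=\{1\}$, so that
$\P_I(G_I)=1/K$. At $k=\tau_j$, Lemma~\ref{lem:rare} gives an excess of at least
$n_k\log K-o(N)$. We conclude from \eqref{eq:C3} and Theorem~\ref{thm:upper} as
before.
\end{proof}

\subsection{Extension to Asymptotically Mean Stationary Sources}

A probability measure $\P$ on $\Omega$ is \emph{asymptotically mean stationary} if
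\[
\mu(F):=\lim_{n\to\infty}\frac1n\sum_{i<n}\P(T^{-i}F)
\]
exists for every measurable $F$. Then $\mu$ is a shift--invariant probability
measure, and it agrees with $\P$ on invariant sets. Gray and Kieffer \cite{GK80}
proved that $-N^{-1}\log\P([y_1^N])\to h_\mu(y)$ for $\P$--a.e.\ $y$, where $h_\mu$
is taken strictly invariant.

\begin{proposition}\label{prop:ams}
Let $Y$ have an asymptotically mean stationary law $\P$ on a finite alphabet, and
let $c$ be a budget. Then the conclusions of Theorem~\ref{thm:upper} hold with
$h_\mu(Y)$ in place of $h_\mu(X)$ and $\Lambda_0(c)$ in place of $\Lambda(c,d)$.
\end{proposition}

\begin{proof}
The lower bound follows from the Gray--Kieffer theorem and
Lemma~\ref{lem:standard}(i), applied to the measures $\bigotimes_{I\in\pi}\P_I$.

For the upper bound, define $M$ and $g_a$ as in \eqref{eq:g}, so that
\[
S^\P_\pi(Y)\le S^M_\pi(Y)+\sum_{I\in\pi}g_{\min I}.
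\]
Let $F$ be the set on which the convergence \eqref{eq:grondin} holds for the budget
$c'(N):=c(2N)$. The set of $y$ with $T^ny\in F$ for all large $n$ is invariant and
has $\mu$--measure one, so it has $\P$--measure one. Fix such a $y$, and an $n$ with
$T^ny\in F$. For every interval $I$, writing $I':=I\setminus[1,n]$, we have
\[
M_I(y_I)\ge(\eta/|\cA|)^{|I\cap[1,n]|}\,(1-\eta)^{|I|}\,\mu_{I'}(y_{I'}),
\]
where the last factor is $1$ if $I'$ is empty. For $N\ge2n$, the restriction of any
$\pi\in\Pi_N(c)$ to $[n+1,N]$ has at most $c'(N-n)$ blocks. Hence
\begin{equation}\label{eq:ams}
\limsup_{N\to\infty}\max_{\pi\in\Pi_N(c)}\frac{S^M_\pi(Y)}N\le h_\mu(Y)+2\eta
\qquad\text{a.s.}
\end{equation}
Lemma~\ref{lem:sparse} with $d=c$ bounds $\sum_{I\in\pi}g_{\min I}$ by
$\kappa N+o(N)$ for each $\kappa>\Lambda_0(c)$. Letting $\eta\downarrow0$ and
$\kappa\downarrow\Lambda_0(c)$ proves the almost sure statement.

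Since $S^M_\pi/N\le\log(|\cA|/\eta)$, bounded convergence and \eqref{eq:ams} give
$\E(\max_\pi S^M_\pi(Y)/N-h_\mu(Y)-2\eta)^+\to0$. The $\L^1$ statement now follows
from \eqref{eq:mean}, as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Our sharpness results concern corruptions. We do not claim that the examples above
are asymptotically mean stationary, and we leave open whether the term
$\Lambda_0(c)$ is needed in Proposition~\ref{prop:ams}.
\end{remark}

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:standard}}

\begin{proof}
(i) Each ratio $Q(Z_1^N)/\nu([Z_1^N])$ has expectation at most $1$. By Markov's
inequality and a union bound, the probability that one of these ratios exceeds
$N^2|\cQ_N|$ is at most $N^{-2}$. The Borel--Cantelli lemma gives the claim.

(ii) Consider the words $w$, placed on intervals $I$ starting at $a$, such that
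$M_I(w)>e^\lambda\nu_I(w)$ and no shorter prefix of $w$ has this property. Their
cylinders are disjoint and cover the event in question. Its probability is
therefore at most $\sum_w\nu_I(w)\le e^{-\lambda}\sum_wM_I(w)\le e^{-\lambda}$.
\end{proof}

\end{document}
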